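\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Euclidean random matching in 2D for oscillating densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected quadratic cost of matching two samples of $N$ points, drawn from a
fixed regular positive density on the unit square, is asymptotic to
$\log N/2\pi$ whatever the density. This was conjectured by Benedetto and
Caglioti and proved by Ambrosio, Goldman and Trevisan.

We ask which densities with values in $[a,b]$ are the most expensive to match
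for a given $N$. We prove that the smallest expected cost is asymptotic to
$\log N/2\pi$, while the largest is greater by the factor
$1+\frac{(1-a)(b-1)}{a(b+1)}$.

We also find the asymptotic cost for every periodic pattern, for all rates at
which the period shrinks with $N$. There is a transition when a cell contains
about $\log N$ points. There the limit is given by a parabolic Monge--Amp\`ere
equation, whose initial datum is the cost of transporting the pattern onto
itself.
\end{abstract}

\maketitle

\section{Introduction}

Take a probability density $\rho$ on $Q=[0,1]^2$, and draw independent points
$x_1,\dots,x_N$, $y_1,\dots,y_N$ from $\mu=\rho\de x$. If $X^N$ and $Y^N$ are
the two empirical measures and $W_2$ is the quadratic Wasserstein distance, the
cost of the best matching is
\[
C_N=\min_\pi\sum_{i=1}^N|x_i-y_{\pi_i}|^2=N\,W_2^2(X^N,Y^N).
\]
For $\rho=1$ its order of magnitude was found in \cite{AKT}. The asymptotic
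formulas
\begin{equation}\label{eq:law}
\E W_2^2(X^N,Y^N)\sim\frac{\log N}{2\pi N},\qquad
\E W_2^2(X^N,\mu)\sim\frac{\log N}{4\pi N}
\end{equation}
were predicted in \cite{CLPS} and proved in \cite{AST}.

Benedetto and Caglioti \cite{BC} argued that, if $\rho$ is constant on the
squares of a grid, its values drop out of the leading term. This led them to
conjecture \eqref{eq:law} for all smooth positive densities, and they proved
the upper bound. The conjecture was settled in \cite{AGT} for H\"older
densities. For smooth ones, Xu \cite{Xu} has recently determined $\E C_N$ up to
$o(1)$. In these works the density is chosen first and then $N$ diverges, with
errors that depend on the regularity of $\rho$.

Here we choose $N$ first. We fix $0<a<1<b$, call $\cD$ the set of measurable
probability densities on $Q$ with $a\le\rho\le b$, and ask how large and how
small the expected cost can be on $\cD$. The two problems in \eqref{eq:law} are
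treated together. We put
\[
(\nu,\nu')=(X^N,\mu),\ \kappa=1\qquad\text{or}\qquad
(\nu,\nu')=(X^N,Y^N),\ \kappa=2,
\]
and
\[
c_N(\rho)=\frac{4\pi N}{\kappa\log N}\,\E W_2^2(\nu,\nu'),
\]
so that \eqref{eq:law} reads $c_N(\rho)\to1$.

In Section \ref{sec:results} we refine the grid of \cite{BC} with $N$. We state
the limit of $c_N$ for periodic densities (Theorem \ref{th:per}), and the
limits of its infimum and supremum on $\cD$ (Theorem \ref{th:ext}). Section
\ref{sec:formal} explains the formulas heuristically. The proofs are in
Sections \ref{sec:above}--\ref{sec:crit}.

Several of our tools come from earlier work. Subdivision over many scales goes
back to \cite{AKT}, and the comparison of Dirichlet and Neumann problems was
brought to this subject in \cite{AGT}. The extremal constant comes from the
Hashin--Shtrikman bound for composite conductors \cite{HS}. The Monge--Amp\`ere
flow was introduced into random matching by Armegioiu, Goldman, Grotto and
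Trevisan \cite{AGGT}, for uniform points on the torus and the cost $|x-y|^q$.
The idea of choosing the flux at each scale according to the Hessian of the
solution is theirs. In their problem the initial datum is $|v|^q$, and the flow
is trivial for $q=2$. In ours the cost is quadratic and the nonlinearity is
produced by the density. Our initial datum is of a kind studied in connection
with Mather theory \cite{BeBu,Wo}.

\section{Some results for densities which depend on $N$}\label{sec:results}

Start from the example of \cite{BC}: a density with values
$\rho_1,\dots,\rho_4>0$ on the four quarters of $Q$. Shrink this pattern by an
integer factor $m$ and repeat it $m^2$ times. If $m$ is fixed, the values
$\rho_k$ do not affect the leading term. If $m^2\sim N^\alpha$ with
$0<\alpha<1$, we will find instead
\begin{equation}\label{eq:four}
\E C_N\sim\frac{\log N}{2\pi}\left(1-\alpha+
\frac{2\alpha}{\sqrt{\rho_1\rho_2\rho_3+\rho_1\rho_2\rho_4+
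\rho_1\rho_3\rho_4+\rho_2\rho_3\rho_4}}\right).
\end{equation}

In general, let $\rho_0\in\cD$ be extended $\Z^2$-periodically. We associate
two objects with it. The first is the homogenized matrix $A$, the symmetric
matrix given by
\begin{equation}\label{eq:A}
v\cdot Av=\min_{w\text{ periodic}}\int_Q\rho_0\,|v+\nabla w|^2 .
\end{equation}
One has $aI\le A\le I$, and $A=I$ only if $\rho_0$ is constant.

For the second, call a random pair $(x,V)\in[0,1)^2\times\R^2$
\emph{admissible} if $x$ and $x+V$ modulo $\Z^2$ both have density $\rho_0$.
Put
\begin{equation}\label{eq:beta}
\beta(v)=\inf\{\E|V|^2:\ (x,V)\text{ admissible},\ \E V=v\}.
\end{equation}
This is the cost of moving the pattern onto itself with mean displacement $v$.
Let $u(t,v)$ be the convex solution of
\begin{equation}\label{eq:flow}
\partial_tu=\tfrac12\sqrt{\det\nabla^2u},\qquad u(0,\cdot)=\beta,\qquad
u(t,v)-|v|^2\ \text{ $\Z^2$-periodic in }v.
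\end{equation}
Since $\beta$ need not be smooth, $u$ is understood as the uniform limit of
smooth solutions; see Section \ref{sec:crit}.

\begin{theorem}\label{th:per}
Let $m=m_N$ be positive integers, and put
\[
\rho^N(x)=\rho_0(mx),\qquad \tau_N=\frac{\kappa\,m^2\log N}{4\pi N}.
\]
\begin{enumerate}
\item If $\tau_N\to0$ and $\log m^2/\log N\to\alpha\in[0,1]$, then
\[
c_N(\rho^N)\to1-\alpha+\frac{\alpha}{\sqrt{\det A}}.
\]
\item If $\tau_N\to\tau\in(0,\infty)$, then $c_N(\rho^N)\to u(\tau,0)/\tau$.
\item If $\tau_N\to\infty$, then $c_N(\rho^N)\to1$.
\end{enumerate}
\end{theorem}

For the four squares, $\det A$ is the sum of the four triple products divided
by $\sum\rho_k=4$. This follows from the Mortola--Steff\'e formula, proved in
\cite{CO,Mi1}, and it gives \eqref{eq:four}.

An arbitrary density in $\cD$ may oscillate on many scales, and differently in
different places. The extreme costs can nevertheless be computed.

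\begin{theorem}\label{th:ext}
For $\kappa=1$ and for $\kappa=2$,
\[
\lim_{N\to\infty}\inf_{\rho\in\cD}c_N(\rho)=1,\qquad
\lim_{N\to\infty}\sup_{\rho\in\cD}c_N(\rho)=1+\frac{(1-a)(b-1)}{a(b+1)}.
\]
Every number between these two is the limit of $c_N(\rho^N)$ for some sequence
$\rho^N\in\cD$.
\end{theorem}

\begin{remark}
For fixed $N$, $c_N$ is continuous on $\cD$ for the $L^1$ distance. Hence
Theorem \ref{th:ext} is unchanged if only smooth densities are allowed.
\end{remark}

\begin{remark}
The cost is not monotone in the period. For a non-constant pattern, the limit
of $c_N$ grows from $1$ to $1/\sqrt{\det A}$ as the cells shrink. It returns to
$1$ within the window $N/m^2\asymp\log N$, where each cell still contains a
diverging number of points.
\end{remark}

\begin{remark}
In this window the factor $2$ between the two formulas \eqref{eq:law} can fail.
Indeed, if $m^2\log N/4\pi N\to\tau$, the ratio of the two costs tends to
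$u(2\tau,0)/u(\tau,0)$. By Lemma \ref{lem:beta} below and comparison with the
solution $|v|^2+t$, the function $u(\tau,0)-\tau$ takes values in $[0,1/2]$.
For a non-constant pattern it is not identically zero, because (1), (2) and a
diagonal argument give $u(\tau,0)/\tau\to1/\sqrt{\det A}$ as $\tau\to0$. So
$u(2\tau,0)=2u(\tau,0)$ cannot hold for all $\tau$.
\end{remark}

\section{A formal argument}\label{sec:formal}

This section is heuristic, and the proofs do not rely on it.

\subsection{Long period}
In the linearized theory of \cite{CLPS,BC},
$\E C_N\approx2\int\rho(z)\phi_z(z)\de z$, where $\phi_z$ is the Green function
of $-\nabla\cdot\rho\nabla$, cut off at distance $N^{-1/2}$. At distances below
$1/m$ the coefficient of the logarithm in $\phi_z$ is $1/(2\pi\rho(z))$, and
the weight $\rho(z)$ cancels, as observed in \cite{BC}. At distances above
$1/m$ the operator acts as $-\nabla\cdot A\nabla$, and the coefficient is
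$1/(2\pi\sqrt{\det A})$. The two ranges contain the fractions $1-\alpha$ and
$\alpha$ of the scales, which gives (1).

\subsection{Critical period}
Points move by about $\sqrt{\log N/N}$. When this length is comparable with the
period, the linearization breaks down. A slowly varying displacement $J/m$ then
costs $m^{-2}\int\beta(J)$, and the samples prescribe the divergence of $J$.

Build $J$ from the large scales to the small ones, as in \cite{AGGT}. Let
$u(t,v)$ be the expected final cost if $J$ has so far the value $v$ and the
logarithmic range of the remaining scales is $t$, in the units of $\tau_N$. The
next increment of $J$ is small and centered. Its cost is therefore a quadratic
energy with resistivity $\frac12\nabla^2u$, that is
$\frac12\sqrt{\det\nabla^2u}\de t$ by the previous paragraph. This is
\eqref{eq:flow}.

\section{Estimate from above}\label{sec:above}

We fix an integer $M\ge2$, which will diverge after $N$. The symbol $o(1)$
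refers to $N\to\infty$ with $M$ and all auxiliary parameters fixed. In the
estimates for a general density it is uniform in $\rho\in\cD$. Constants $C$
may depend on $a,b$, and further dependences are shown by subscripts.

A field $F\in L^2(Q;\R^2)$ is a \emph{flux} of a function $h$ if
$\int\varphi h=\int F\cdot\nabla\varphi$ for all $\varphi\in H^1(Q)$. The least
$L^2$ norm of a flux is denoted by $\|h\|_{-1}$. We identify measures with
their densities. If $r_0,r_1$ are probability densities on $Q$ and $F$ is a
flux of $r_1-r_0$, then
\begin{equation}\label{eq:BB}
W_2^2(r_0,r_1)\le\int\frac{|F|^2}{\min(r_0,r_1)},\qquad
W_2^2(r_0,r_1)\le4\int\frac{|F|^2}{r_1}.
\end{equation}
These follow from the Benamou--Brenier formula \cite{Sa}, applied to the paths
$(1-t)r_0+tr_1$ and $(1-t^2)r_0+t^2r_1$. The second is Peyre's inequality
\cite{Pe}.

\subsection*{Decomposition into scales}
Let $\cQ_k$ be the grid of squares of side $\ell_k=M^{-k}$, and let $\Pi_k$
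replace a function by its means on these squares. Let $\cF_k$ be generated by
the numbers of points of each sample in the squares of $\cQ_k$. We stop at the
largest $n$ with $N\ell_n^2\ge(\log N)^4$, so that $n\log M\sim\frac12\log N$.

Write $\cQ_1=\{Q_i\}_{i=1}^{M^2}$. In a square $S\in\cQ_k$ we use the
coordinate $y\in Q$ given by $x=x_S+\ell_ky$. We call $S_i$ the subsquare
corresponding to $Q_i$, and put $\rho_S(y)=\rho(x)$. Let $\mu_S$ be $\mu$
conditioned on $S$, and define
\[
\nu_k=\sum_{S\in\cQ_k}\nu(S)\mu_S,\qquad
\nu'_k=\sum_{S\in\cQ_k}\nu'(S)\mu_S,\qquad \cW=W_2(\nu_n,\nu'_n).
\]
Put also $f=\nu-\nu'$, $f_k=\nu_k-\nu_k'$ and
\[
p_{S,i}=\mu(S_i)/\mu(S),\qquad \xi_{S,i}=f(S_i)-p_{S,i}f(S).
\]
Then $f_0=0$, $\sum_i\xi_{S,i}=0$, and
\begin{equation}\label{eq:dec}
f_{k+1}-f_k=\sum_{S\in\cQ_k}\sum_i\xi_{S,i}(\mu_{S_i}-\mu_S).
\end{equation}
Given $\cF_k$, the points in $S$ are split multinomially among the $S_i$. Hence
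\begin{equation}\label{eq:cov}
\E[\xi_{S,i}|\cF_k]=0,\qquad
\E[\xi_{S,i}\xi_{S,j}|\cF_k]=\frac\kappa N\,\bar\nu(S)\,
(p_{S,i}\delta_{ij}-p_{S,i}p_{S,j}),
\end{equation}
where $\bar\nu=X^N$ if $\kappa=1$ and $\bar\nu=(X^N+Y^N)/2$ if $\kappa=2$.
Moreover $\E\xi_{S,i}^4\le C(|S|/N)^2$ whenever $N|S|\ge1$.

All our fields will be sums of terms of the form
\begin{equation}\label{eq:dk}
d_k(x)=\frac1{\ell_k}\sum_i\xi_{S,i}F_{S,i}(y),\qquad x\in S\in\cQ_k,
\end{equation}
where the $F_{S,i}$ are $\cF_k$-measurable vector fields on $Q$. The $d_k$ are
martingale differences. The moment bounds give, for $q=2$ and $q=4$,
\begin{equation}\label{eq:mom}
\sup_{S,i}\|F_{S,i}\|_q\le\Lambda\ \Longrightarrow\
\E\|d_k\|_q^q\le\frac{C_M\Lambda^q}{N^{q/2}},\quad
\E\Big\|\sum_{k<n}d_k\Big\|_q^q\le C_M\Lambda^q\Big(\frac nN\Big)^{q/2},
\end{equation}
where the last estimate uses Burkholder's inequality.

Finally, let $\delta=1/\log N$. Let $\Omega_N$ be the event that
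$\nu(S)/\mu(S)$ and $\nu'(S)/\mu(S)$ lie in $[1-\delta,1+\delta]$ for all
$S\in\cQ_n$. By Chernoff's bound its complement has probability at most
$4Ne^{-a(\log N)^2/3}$. So the complement can be neglected in the expectation
of any variable whose second moment is polynomially bounded in $N$.

\subsection*{The cost of one scale}
For a measurable function $r:Q\to[a,b]$ put
\[
\theta=\int_Qr,\qquad p_i=\frac1\theta\int_{Q_i}r,\qquad
h_i=\frac r\theta\Big(\frac{1_{Q_i}}{p_i}-1\Big).
\]
For $r=\rho_S$, $h_i$ is the density of $\mu_{S_i}-\mu_S$ in the coordinate
$y$. For a family of functions $\psi=(\psi_i)$ define
\[
L(r,\psi)=\theta\sum_ip_i\int_Q\big(2\psi_ih_i-r|\nabla\psi_i|^2\big),\qquad
T(r)=\max_{\psi_i\in H^1(Q)}L(r,\psi).
\]
The maximizers solve Neumann problems: $F_i=r\nabla\psi_i$ is a flux of $h_i$,
and
\begin{equation}\label{eq:T}
T(r)=\theta\sum_ip_i\int\psi_ih_i=\theta\sum_ip_i\int\frac{|F_i|^2}r.
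\end{equation}
By the Poincar\'e inequality, $\|F_i\|_2\le C_M$ and $T(r)\le C_M$. We denote
the average of a quantity $t_S$ over places and scales by
\[
\langle t_S\rangle=\frac1n\sum_{k<n}\sum_{S\in\cQ_k}|S|\,t_S .
\]

\begin{lemma}\label{lem:up}
Uniformly in $\rho\in\cD$, we have $\E\cW^2\le C_M\log N/N$ and
\begin{equation}\label{eq:up}
c_N(\rho)=\frac{4\pi N}{\kappa\log N}\,\E\cW^2+o(1)
\le\frac{2\pi}{\log M}\,\langle T(\rho_S)\rangle+o(1).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:dk} take the fluxes of \eqref{eq:T} for $r=\rho_S$. By
\eqref{eq:dec}, $d_k$ is a flux of $f_{k+1}-f_k$. The covariance matrix in
\eqref{eq:cov} can only increase if we drop $p_{S,i}p_{S,j}$. Also
$\E\bar\nu(S)=|S|\int\rho_S$. By orthogonality,
\[
\E\int\frac1\rho\Big|\sum_{k<n}d_k\Big|^2
\le\frac{\kappa n}N\langle T(\rho_S)\rangle .
\]
On $\Omega_N$ both $\nu_n$ and $\nu'_n$ are at least $(1-\delta)\mu$. So the
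first inequality in \eqref{eq:BB} gives the two bounds on $\E\cW^2$.

It remains to compare $\nu$ with $\nu_n$. Let $n'$ be the largest integer with
$N\ell_{n'}^2\ge1$. Then $W_2^2(\nu,\nu_{n'})\le2\ell_{n'}^2\le2M^2/N$ and
$n'-n\le C\log\log N$. The same construction, for a single sample and
$n\le k<n'$, gives $\E\|\nu_{n'}-\nu_n\|_{-1}^2\le C_M(n'-n)/N$. Using the
second inequality in \eqref{eq:BB} on $\Omega_N$, we get
$\E W_2^2(\nu,\nu_n)\le C_M\log\log N/N$. The same holds for $\nu'$, and the
triangle inequality gives the equality in \eqref{eq:up}.
\end{proof}

We will compare $T(r)$ with its analogue for uniform sources. Put
$e_i=M^21_{Q_i}-1$ and, for a field $B$ of symmetric matrices,
\[
L_0(B,\psi)=\frac1{M^2}\sum_i\int_Q
\big(2\psi_ie_i-\nabla\psi_i\cdot B\nabla\psi_i\big).
\]
Let $T^+(B)$ and $T^-(B)$ be its maxima over $\psi_i\in H^1(Q)$ and
$\psi_i\in H^1_0(Q)$ respectively. Thus $T^-\le T^+$.

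\begin{lemma}\label{lem:green}
Let $\Lambda^{-1}I\le B\le\Lambda I$. If $B$ is constant, then
\begin{equation}\label{eq:weyl}
\Big|T^\pm(B)-\frac{\log M}{2\pi\sqrt{\det B}}\Big|\le C_\Lambda\sqrt{\log M}.
\end{equation}
If $B$ is only measurable, then
\begin{equation}\label{eq:trace}
T^+(B)\le\frac{\log M}{4\pi}\int_Q\tr B^{-1}+C_\Lambda\sqrt{\log M}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be constant, and put $|x|_B=(\Lambda\,x\cdot B^{-1}x)^{1/2}$, so that
$|x|\le|x|_B\le\Lambda|x|$. Let $z_i$ be the center of $Q_i$, and let
$s_i\in[\frac1{2M},\frac12]$ be its distance from $\partial Q$. The average of
$\log^2s_i$ over $i$ is bounded independently of $M$. Consider the truncated
Green function
\[
G_i(x)=\frac1{2\pi\sqrt{\det B}}\,
\log^+\frac{s_i}{\max(|x-z_i|_B,\frac1{2M})}\in H^1_0(Q).
\]
Its maximum is $\bar G_i=\log(2Ms_i)/(2\pi\sqrt{\det B})$. Let $[\varphi]_s$ be
the mean of $\varphi$, in the angular parameter, on the ellipse $|x-z_i|_B=s$.
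A linear change of variables gives
\[
\int\nabla\varphi\cdot B\nabla G_i=[\varphi]_{1/2M}-[\varphi]_{s_i}.
\]
In particular the energy of $G_i$ is $\bar G_i$. Also
$G_i\ge\bar G_i-C_\Lambda$ on $Q_i$, and $\int G_i\le C_\Lambda$. Hence
$T^-(B)\ge M^{-2}\sum_i\bar G_i-C_\Lambda$, which gives the lower bound in
\eqref{eq:weyl}.

By the trace and Poincar\'e inequalities and scaling, $[\varphi]_s$ differs by
at most $C_\Lambda\|\nabla\varphi\|_2$ from the mean of $\varphi$ on the square
of center $z_i$ and side $2s$. For $s=1/2M$ this square is $Q_i$. For $s=s_i$
we join it to $Q$ by at most $C|\log s_i|$ nested squares, each at most twice
as wide as the previous one. We obtain
\[
\Big|\int\varphi e_i-\int\nabla\varphi\cdot B\nabla G_i\Big|
\le C_\Lambda|\log s_i|\,\|\nabla\varphi\|_2 .
\]
So $e_i$ has a flux $F_i=B\nabla G_i+R_i$ with
$M^{-2}\sum_i\|R_i\|_2^2\le C_\Lambda$. Any choice of fluxes satisfies
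$T^+(B)\le M^{-2}\sum_i\int F_i\cdot B^{-1}F_i$, and \eqref{eq:weyl} follows.

For measurable $B$ we use, in this last inequality, the fluxes constructed for
the identity matrix. For these,
\[
\frac1{M^2}\sum_i\nabla G_i\otimes\nabla G_i(x)\le\frac1{M^2}
\sum_{\frac1{2M}\le|x-z|\le\frac12}\frac{(x-z)\otimes(x-z)}{4\pi^2|x-z|^4}
\le\Big(\frac{\log M}{4\pi}+C\Big)I.
\]
Here $z$ runs over the lattice of centers, extended to the plane, and we
compared the sum with the integral. This gives \eqref{eq:trace}.
\end{proof}

We recall some classical facts on homogenization \cite{JKO,Ta}. Every sequence
of measurable functions $r_j:Q\to[a,b]$ has a subsequence with an $H$-limit.
This is a symmetric matrix field $B$, with $aI\le B\le bI$, which has the
following property. If $\psi_j\rightharpoonup\psi$ in $H^1(Q)$ and
$\nabla\cdot(r_j\nabla\psi_j)$ is relatively compact in the dual of $H^1_0(Q)$,
then
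\begin{equation}\label{eq:H}
r_j\nabla\psi_j\rightharpoonup B\nabla\psi\ \text{ in }L^2,\qquad
r_j|\nabla\psi_j|^2\to\nabla\psi\cdot B\nabla\psi\ \text{ in distributions}.
\end{equation}
Every $\psi\in H^1(Q)$ is the limit of such a sequence. If $r_j\to\theta$ in
$L^2$, then $B=\theta I$. If $r_j(y)=\rho_0(z_j+\lambda_jy)$ with
$\lambda_j\to\infty$, then $B=A$.

Define, for $\theta\in[a,b]$,
\[
g(\theta)=\frac{\theta(2a+b-\theta)}{a(b+\theta)}
=\frac1a\Big(\frac{2(a+b)\theta}{b+\theta}-\theta\Big).
\]
This function is positive and concave, and $g(1)$ is the upper constant in
Theorem \ref{th:ext}. The inequality in the next lemma is a form of the
Hashin--Shtrikman bound. We include its proof, by the translation method of
Murat--Tartar and Lurie--Cherkaev (see \cite{Mi2,Ta}).

\begin{lemma}\label{lem:HS}
Suppose that $r_j$ converges weakly in $L^2$ to a constant $\theta$ and has the
$H$-limit $B$. Then $T(r_j)\to\theta\,T^+(B)$, and
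$\theta\tr B^{-1}\le2g(\theta)$ almost everywhere.
\end{lemma}

\begin{proof}
Along the sequence, $p_i\to M^{-2}$ and $h_i\rightharpoonup e_i$ in $L^2$. The
maximizers with zero mean are bounded in $H^1$. By \eqref{eq:H} their weak
limits solve the Neumann problems with matrix $B$ and sources $e_i$. The first
claim now follows from \eqref{eq:T} and Rellich's theorem.

A $2\times2$ matrix $\Xi$ satisfies $|\Xi|^2+2\det\Xi\ge(\tr\Xi)^2$ and
$|\Xi|^2\ge\frac12(\tr\Xi)^2$. So for $r\in[a,b]$ and $t\in\R$,
\[
r|\Xi|^2+2a\det\Xi\ge\frac{r+a}2(\tr\Xi)^2
\ge t\tr\Xi-\frac{t^2}{2(r+a)}
\ge t\tr\Xi-\frac{t^2}2\,\frac{2a+b-r}{2a(a+b)} .
\]
In the last step we bounded the convex function $1/(r+a)$ by its chord.

Fix a symmetric matrix $\Gamma$. Take maps $U_j\rightharpoonup\Gamma y$ in
$H^1$ whose components satisfy \eqref{eq:H}, and apply the inequality to $r_j$
and $\nabla U_j$. The Jacobian is weakly continuous in the sense of
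distributions, and the right side is affine in $(r,\Xi)$. Passing to the limit
and optimizing in $t$, we obtain almost everywhere
\[
\tr(\Gamma B\Gamma)+2a\det\Gamma\ge\frac{a(a+b)}{2a+b-\theta}(\tr\Gamma)^2.
\]
Since $4\det\Gamma\le(\tr\Gamma)^2$, this implies
$\tr(\Gamma B\Gamma)\ge\frac\theta{2g(\theta)}(\tr\Gamma)^2$. Outside one null
set this holds for all rational $\Gamma$, and hence for all symmetric $\Gamma$.
Choose $\Gamma=B(y)^{-1}$.
\end{proof}

\subsection*{Estimate for an arbitrary density}
The point is that a bounded function is weakly close to a constant at most
places and scales. For an integer $q\ge1$, call $r$ \emph{$q$-flat} if
$\|\Pi_qr-\int r\|_2\le1/q$. The differences $\Pi_{k+1}\rho-\Pi_k\rho$ are
orthogonal, so
\[
\sum_{k\ge0}\sum_{S\in\cQ_k}|S|\,\Big\|\Pi_q\rho_S-\int\rho_S\Big\|_2^2
=\sum_{k\ge0}\|\Pi_{k+q}\rho-\Pi_k\rho\|_2^2\le q\|\rho\|_2^2\le qb .
\]
Therefore, for every $\rho\in\cD$,
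\begin{equation}\label{eq:flat}
\big\langle1\{\rho_S\text{ is not $q$-flat}\}\big\rangle\le bq^3/n.
\end{equation}
If $r_j$ is $q_j$-flat, $q_j\to\infty$ and $\int r_j\to\theta$, then
$r_j\rightharpoonup\theta$. Arguing by contradiction with Lemma \ref{lem:HS}
and \eqref{eq:trace}, we find $q=q(M,a,b)$ such that every $q$-flat $r$
satisfies
\[
T(r)\le g\Big(\int r\Big)\frac{\log M}{2\pi}+C\sqrt{\log M}.
\]
By concavity, $\sum_{S\in\cQ_k}|S|\,g(\int\rho_S)\le g(1)$ for every $k$. On
the squares which are not flat we use $T\le C_M$ and \eqref{eq:flat}. Letting
$N\to\infty$ and then $M\to\infty$ in \eqref{eq:up}, we conclude that
\begin{equation}\label{eq:sup}
\limsup_{N\to\infty}\ \sup_{\rho\in\cD}c_N(\rho)\le g(1).
\end{equation}

\subsection*{Estimate for a periodic density}
Let $\rho=\rho^N$ be as in Theorem \ref{th:per}(1). Then
$\rho_S(y)=\rho_0(mx_S+m\ell_ky)$. By Lemma \ref{lem:HS}, if $R$ is large
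enough, $T(\rho_S)\le T^+(A)+1$ whenever $m\ell_k\ge R$. Since
$\theta T^+(\theta I)=T^+(I)$, the same lemma gives $\eta>0$ such that
$T(r)\le T^+(I)+1$ whenever $\|r-\int r\|_2\le\eta$. If $m\ell_k\le1/R$, then
\[
\sum_{S\in\cQ_k}|S|\,\Big\|\rho_S-\int\rho_S\Big\|_2^2
\le4\sup_{|z|\le2/R}\|\rho_0(\cdot+z)-\rho_0\|_2^2,
\]
and the right side vanishes as $R\to\infty$. So, for $R$ large,
$\sum_{S\in\cQ_k}|S|\,T(\rho_S)\le T^+(I)+2$ at these levels.

Among the levels $k<n$, the proportions with $m\ell_k\ge R$ and with
$m\ell_k\le1/R$ tend to $\alpha$ and $1-\alpha$. By \eqref{eq:up} and
\eqref{eq:weyl}, letting $M\to\infty$ last,
\begin{equation}\label{eq:perup}
\limsup_{N\to\infty}c_N(\rho^N)\le1-\alpha+\alpha/\sqrt{\det A}.
\end{equation}

\section{Estimate from below}\label{sec:below}

We test the optimal plan against a function whose gradient is almost constant
along most of the displacements. The first lemma measures the error in this
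approximation.

\begin{lemma}\label{lem:freeze}
On $\Omega_N$, let $\gamma(\de x,\de x')$ be the optimal plan between $\nu_n$
and $\nu'_n$. Fix a level $j$, and let $\chi$ be the $\gamma$-measure of the
pairs lying in different squares of $\cQ_j$. Then
$\chi\le C(\cW/\ell_j)^{2/3}$. Moreover, for $\varphi\in W^{1,4}(Q)$ and
$P=\Pi_j\nabla\varphi$,
\[
\Big|\int\varphi\de f_n-\int P(x)\cdot(x-x')\de\gamma\Big|
\le C\,\cW\big(\|\nabla\varphi-P\|_2+\chi^{1/4}\|\nabla\varphi\|_4\big).
\]
\end{lemma}

\begin{proof}
Both marginals have density at most $2b$. If $x,x'$ are in different squares,
then either $|x-x'|>s$ or $x$ is within $s$ of the grid lines. So
$\chi\le\cW^2/s^2+Cs/\ell_j$, and we optimize in $s$.

By displacement convexity \cite{Mc}, the law of $x_t=(1-t)x+tx'$ under $\gamma$
also has density at most $2b$. Hence the identity
\[
\int\varphi\de f_n=\int_0^1\!\!\int\nabla\varphi(x_t)\cdot(x-x')\de\gamma\de t
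\]
extends from smooth functions to $W^{1,4}$. In $L^2(\gamma)$, the norm of
$\nabla\varphi(x_t)-P(x_t)$ is at most $C\|\nabla\varphi-P\|_2$. The difference
$P(x_t)-P(x)$ vanishes if $x,x'$ are in the same square, so its norm is at most
$C\chi^{1/4}\|P\|_4$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:low}
Fix $\Lambda$ and lengths $\varepsilon_N\le\ell_n$ with
$\varepsilon_N\gg\sqrt{\log N/N}$. For $S\in\cQ_k$, $k<n$, let
$\psi_S=(\psi_{S,i})$ be deterministic smooth functions, compactly supported in
the interior of $Q$, with
\[
|\nabla\psi_{S,i}|\le\Lambda,\qquad
|\nabla^2\psi_{S,i}|\le\Lambda\ell_k/\varepsilon_N .
\]
Then, uniformly in $\rho\in\cD$ and in these functions,
\[
c_N(\rho)\ge\frac{2\pi}{\log M}\,\langle L(\rho_S,\psi_S)\rangle-o(1).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the sum, over $k<n$, $S\in\cQ_k$ and $i$, of the functions
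$\xi_{S,i}\psi_{S,i}(y)$, each extended by zero outside $S$. Different levels
are orthogonal in expectation. Using \eqref{eq:dec}, \eqref{eq:cov} and
$\sum_ip_ih_i=0$, we get
\begin{equation}\label{eq:gain}
\E\Big[2\int\varphi\de f_n-\int\rho|\nabla\varphi|^2\Big]
\ge\frac{\kappa n}N\langle L(\rho_S,\psi_S)\rangle .
\end{equation}

Choose $j\ge n$ with $\sqrt{\log N/N}\ll\ell_j\ll\varepsilon_N$, and put
$P=\Pi_j\nabla\varphi$. Both $\nabla\varphi$ and $\nabla\varphi-P$ are sums of
terms \eqref{eq:dk}, with fields bounded by $\Lambda$ and by
$C\Lambda\ell_j/\varepsilon_N$ respectively. By \eqref{eq:mom},
\[
\E\|\nabla\varphi\|_4^4=O(n^2/N^2),\qquad\E\|\nabla\varphi-P\|_2^2=o(n/N).
\]
Lemma \ref{lem:up} gives $\E\cW^2=O(n/N)$, so $\E[\chi1_{\Omega_N}]\to0$. By
H\"older's inequality, the error in Lemma \ref{lem:freeze} has expectation
$o(n/N)$. Finally, on $\Omega_N$,
\[
\cW^2\ge2\int P(x)\cdot(x-x')\de\gamma-(1+\delta)\int\rho|P|^2 .
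\]
So $\E\cW^2$ is at least the left side of \eqref{eq:gain} minus $o(n/N)$. We
conclude by the equality in \eqref{eq:up}.
\end{proof}

\subsection*{Estimate for an arbitrary density}
Choose a smooth compactly supported family $\psi^I$ with
$L_0(I,\psi^I)\ge T^-(I)-1$. If $r_j$ converges weakly to a constant, then
$L(r_j,\psi^I/\int r_j)\to L_0(I,\psi^I)$. So there is $q$ such that
\[
L\Big(r,\psi^I\Big/\!\int r\Big)\ge T^-(I)-2\qquad\text{for all $q$-flat }r.
\]
Apply Lemma \ref{lem:low} with $\varepsilon_N=\ell_n$, taking
$\psi_S=\psi^I/\int\rho_S$ if $\rho_S$ is $q$-flat and $\psi_S=0$ otherwise. By
\eqref{eq:flat} and \eqref{eq:weyl}, letting $M\to\infty$ last,
\begin{equation}\label{eq:inf}
\liminf_{N\to\infty}\ \inf_{\rho\in\cD}c_N(\rho)\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:per}, parts (1) and (3)]
For (1), by \eqref{eq:perup} we need only the lower bound. Choose a smooth
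compactly supported family $\psi^A$ with $L_0(A,\psi^A)\ge T^-(A)-1$. For
smooth periodic functions $w_1,w_2$, define the symmetric matrix $A'$ by
\[
v\cdot A'v=\int_Q\rho_0\,|v+v_1\nabla w_1+v_2\nabla w_2|^2 .
\]
Taking $w_1,w_2$ close in $H^1$ to the minimizers in \eqref{eq:A} for the two
coordinate vectors, we can ensure $L_0(A',\psi^A)\ge T^-(A)-2$. For
$r(y)=\rho_0(z+\lambda y)$, with $\lambda\ge1$, put
\[
\psi_i(y)=\psi_i^A(y)+\frac1\lambda\sum_{l=1}^2
w_l(z+\lambda y)\,\partial_l\psi_i^A(y).
\]
Then $|\nabla\psi_i|\le\Lambda$ and $|\nabla^2\psi_i|\le\Lambda\lambda$, with
$\Lambda$ independent of $z$ and $\lambda$. Rapidly oscillating periodic
functions converge weakly to their means, so $L(r,\psi)\to L_0(A',\psi^A)$ as
$\lambda\to\infty$, uniformly in $z$. Fix $R\ge1$ such that
$L(r,\psi)\ge T^-(A)-3$ for $\lambda\ge R$.

At the levels with $m\ell_k\ge R$ we use these functions, with $z=mx_S$ and
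$\lambda=m\ell_k$. At the other levels we use the functions that gave
\eqref{eq:inf}. Since $\tau_N\to0$, Lemma \ref{lem:low} applies with
$\varepsilon_N=\min(1/m,\ell_n)$. It gives
\[
\liminf_{N\to\infty}c_N(\rho^N)\ge\frac{2\pi}{\log M}
\big(\alpha T^-(A)+(1-\alpha)T^-(I)-3\big).
\]
Letting $M\to\infty$ and using \eqref{eq:weyl}, we obtain (1).

For (3), note that $\mu$ gives mass $m^{-2}$ to each periodicity cell. Replace
each point, independently, by a uniform point of its cell, and replace $\mu$ by
the Lebesgue measure. This produces uniform samples. It changes $W_2(\nu,\nu')$
by at most $2\sqrt2/m=o(\sqrt{\log N/N})$. So (3) follows from \eqref{eq:law}
for $\rho=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ext}]
The first limit follows from \eqref{eq:inf} and $c_N(1)\to1$.

For the second, fill $Q$ up to a null set with disjoint discs. In each disc put
$\rho_0=b$ on a concentric core occupying the fraction $(1-a)/(b-a)$ of the
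area, and $\rho_0=a$ on the rest. Then $\rho_0\in\cD$. This is the assemblage
of Hashin and Shtrikman, whose homogenized matrix is
\[
A=\frac{a(b+1)}{2a+b-1}\,I=\frac I{g(1)}
\]
(see \cite{HS} and \cite[Chapter 7]{Mi2}). Take
$m=\lceil N^{\alpha/2}/\log N\rceil$ with $\alpha\in[0,1]$. By Theorem
\ref{th:per}(1), $c_N(\rho^N)\to1-\alpha+\alpha g(1)$. Together with
\eqref{eq:sup}, this proves the remaining statements.
\end{proof}

\section{The critical period}\label{sec:crit}

It remains to prove Theorem \ref{th:per}(2). We first study $\beta$ and the
flow, then minimize $\int\beta(J)$ over random fluxes $J$, and finally compare
this minimum with the transport cost.

Let $D(w)$ be the squared Wasserstein distance, on the torus $\R^2/\Z^2$,
between $\rho_0$ and its translate by $w$. A star denotes the Legendre
transform in $v$.

\begin{lemma}\label{lem:beta}
The function $\beta$ is convex and even, and $\beta(0)=0$. The difference
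$\beta(v)-|v|^2$ is $\Z^2$-periodic, with values in $[0,1/2]$. Moreover
\begin{equation}\label{eq:dual}
\beta^*(p)=|p|^2/4-D(p/2),
\end{equation}
and the infimum in \eqref{eq:beta} is attained by a pair with $|V-v|\le\sqrt2$.
\end{lemma}

\begin{proof}
Mixing two pairs gives convexity, and exchanging $x$ with $x+V$ gives evenness.
The quantity $\beta(v)-|v|^2$ is the least variance of $V$, and the variance is
unchanged when a lattice vector is added to $V$. Any $\Z^2$-valued $V$ is
admissible. We can give it mean $v$ using two consecutive values for each
coordinate, and then its variance is at most $1/2$.

Next, $\beta^*(p)=|p|^2/4-\inf\E|V-p/2|^2$, where the infimum is over all
admissible pairs. This is \eqref{eq:dual}.

A minimizer in \eqref{eq:beta} exists, because a bound on second moments gives
tightness and convergence of the means. If $p$ is a subgradient of $\beta$ at
$v$, this pair minimizes $\E|V-p/2|^2$ among all admissible pairs. So
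$V-p/2\in[-\frac12,\frac12]^2$ almost surely, since otherwise we could shorten
it by a lattice vector. Its mean $v-p/2$ lies in the same square.
\end{proof}

Call a datum $\tilde\beta$ \emph{regular} if it is smooth and even,
$\nabla^2\tilde\beta>0$, and $\tilde\beta-|v|^2$ is periodic. For such a datum,
\eqref{eq:flow} is a parabolic equation on the torus, and it has a global
smooth solution $\tilde u$ by the following standard argument. The derivative
$\partial_t\tilde u$ solves the linearized equation. Since $\sqrt{\det}$ is
concave on positive matrices, the pure second derivatives are subsolutions of
that equation. By the maximum principle, $\det\nabla^2\tilde u$ stays bounded
away from zero and $\nabla^2\tilde u$ stays bounded above. Thus the equation
remains uniformly parabolic, and the Evans--Krylov and Schauder estimates
\cite{Li} continue the local solution for all times.

The maximum principle also shows that the flow preserves order and does not
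increase uniform distances. In particular $\tilde u$ is unique and even. Let
$\beta_\eta$ be the convolution of $\beta$ with an even mollifier of width
$\eta$. The data $(1-\eta)\beta_\eta+\eta|v|^2$ are regular and tend uniformly
to $\beta$ as $\eta\to0$. We define $u$ as the uniform limit of the
corresponding solutions. For every regular datum, then,
\begin{equation}\label{eq:contr}
\|u-\tilde u\|_\infty\le\|\beta-\tilde\beta\|_\infty,\qquad
\|\beta^*-\tilde\beta^*\|_\infty\le\|\beta-\tilde\beta\|_\infty .
\end{equation}

From now on $\rho=\rho^N$ and $\tau_N\to\tau\in(0,\infty)$. Then
$m^2n/N=O(1)$ and $m\ell_n\to\infty$. Uniformly in $S\in\cQ_k$, $k\le n$,
\begin{equation}\label{eq:unif}
\mu(S)=(1+o(1))|S|,\qquad\E\big|\bar\nu(S)-|S|\big|=o(|S|),
\end{equation}
and so $p_{S,i}=M^{-2}+o(1)$ for $k<n$. Let $\sigma_S$ be the uniform
probability on $S$, and put
\[
h=m\sum_{k<n}\sum_{S\in\cQ_k}\sum_i\xi_{S,i}(\sigma_{S_i}-\sigma_S).
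\]
For $r=\rho_S$, the functions $h_i-e_i$ tend weakly to zero in $L^2$, uniformly
in $S$. By Rellich's theorem they have fluxes of norm $o(1)$. So \eqref{eq:dec}
and \eqref{eq:mom} give
\begin{equation}\label{eq:fh}
\E\|mf_n-h\|_{-1}^2=o(1).
\end{equation}

\begin{lemma}\label{lem:flow}
Let $\tilde\beta$ be regular. There are a random flux $J$ of $h$ and a random
function $\varphi\in W^{1,4}(Q)$ such that both
\[
\E\int\tilde\beta(J)\qquad\text{and}\qquad
\E\int\big(\varphi h-\tilde\beta^*(\nabla\varphi)\big)
\]
differ from $\tilde u(\tau,0)$ by at most
$C_{\tilde\beta}/\sqrt{\log M}+o(1)$. Moreover, for $Z=J$ and for
$Z=\nabla\varphi$,
\begin{equation}\label{eq:Z}
\E\|Z\|_4^4=O(1),\qquad\E\|Z-\Pi_nZ\|_2^2=o(1).
\end{equation}
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on $M$, $\tilde\beta$ and
$\tau$. We write $\epsilon$ for any quantity bounded in absolute value by
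$C_{\tilde\beta}/\sqrt{\log M}+o(1)$, uniformly in the level and the square.
Put
\[
\Delta=\frac{\kappa m^2\log M}{2\pi N},\qquad t_k=(n-k)\Delta,
\]
so that $\Delta\to0$ and $t_0=n\Delta\to\tau$.

We treat together the cases $U=\tilde u$ and $U=\tilde u^*$. They satisfy
\begin{equation}\label{eq:two}
\partial_t\tilde u=\tfrac12(\det\nabla^2\tilde u)^{1/2},\qquad
\partial_t\tilde u^*=-\tfrac12(\det\nabla^2\tilde u^*)^{-1/2}.
\end{equation}
In both cases $\nabla^2U$ stays in a compact set of positive matrices. Also
$\nabla^2U$ and $\partial_tU$ are smooth and periodic, hence Lipschitz for
$t\le\tau+1$.

We define $Z_0=0$ and $Z_{k+1}=Z_k+md_k$, with $d_k$ of the form \eqref{eq:dk}.
To choose the fields, let $Z_S$ be the mean of $Z_k$ on $S\in\cQ_k$, and put
$H_S=\frac12\nabla^2U(t_k,Z_S)$. This matrix is $\cF_k$-measurable.
\begin{itemize}
\item If $U=\tilde u$, let $\psi_S$ attain $T^+(H_S^{-1})$, and put
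$F_{S,i}=H_S^{-1}\nabla\psi_{S,i}$. This is a flux of $e_i$, so $J=Z_n$ is a
flux of $h$.
\item If $U=\tilde u^*$, let $2\psi_S$ attain $T^-(H_S)$, and put
$F_{S,i}=\nabla\psi_{S,i}$. Then $Z_n=\nabla\varphi$, where $\varphi$ is the
sum of the functions $m\xi_{S,i}\psi_{S,i}(y)$, each extended by zero outside
$S$.
\end{itemize}
Since $\sum_ie_i=0$, we have $\sum_iF_{S,i}=0$. The mean energy
$M^{-2}\sum_i\int F_{S,i}\cdot H_SF_{S,i}$ is $T^+(H_S^{-1})$ in the first case
and $\frac14T^-(H_S)$ in the second. By \eqref{eq:weyl} and \eqref{eq:two}, in
both cases it equals
\[
\frac{\log M}{2\pi}\big(|\partial_tU(t_k,Z_S)|+\epsilon\big).
\]

The $\psi_{S,i}$ solve Neumann or Dirichlet problems with constant coefficients
and $L^2$ data. After a linear change of variables these are problems for the
Laplacian in a convex polygon, where the $L^2$ norm of the Hessian is bounded
by that of the datum \cite{Gr}. So the $F_{S,i}$ are $O(1)$ in $H^1(Q)$, and
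hence in $L^4(Q)$. From \eqref{eq:cov} and \eqref{eq:unif} we now get
\begin{equation}\label{eq:Ek}
\mathcal E_k:=m^2\,\E\sum_{S\in\cQ_k}\int_Sd_k\cdot H_Sd_k
=\Delta\Big(\E\int|\partial_tU(t_k,\Pi_kZ_k)|+\epsilon\Big).
\end{equation}
By \eqref{eq:mom}, $\E\|md_k\|_4^4=O(\Delta^2)$ and $\E\|Z_n\|_4^4=O(1)$. For
$l<k$, the Poincar\'e inequality on the squares of $\cQ_k$ gives
$m^2\E\|d_l-\Pi_kd_l\|_2^2=O(\Delta M^{2(l-k)})$. Summing over $l$,
\[
\E\|Z_k-\Pi_kZ_k\|_2^2=O(\Delta).
\]
This proves \eqref{eq:Z}.

On $S$, Taylor's formula gives
\[
U(t_{k+1},Z_{k+1})-U(t_k,Z_k)=m\nabla U(t_k,Z_k)\cdot d_k
+m^2d_k\cdot H_Sd_k-\Delta\,\partial_tU(t_k,Z_S),
\]
up to a remainder of order
$(|md_k|^2+\Delta)(|md_k|+\Delta+|Z_k-Z_S|)$. The first term on the right has
zero expectation. By the Cauchy--Schwarz inequality and the bounds above, the
expected integral of the remainder is $O(\Delta^{3/2})$. Therefore
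\begin{multline}\label{eq:step}
\E\int U(t_{k+1},Z_{k+1})-\E\int U(t_k,Z_k)\\
=\mathcal E_k-\Delta\,\E\int\partial_tU(t_k,\Pi_kZ_k)+O(\Delta^{3/2}).
\end{multline}

In the first case $\partial_tU>0$, so by \eqref{eq:Ek} the right side is
$\epsilon\Delta$. Summing over $k$ gives
$\E\int\tilde\beta(J)=\tilde u(t_0,0)+\epsilon t_0$.

In the second case $\partial_tU<0$, and the right side is
$2\mathcal E_k+\epsilon\Delta$. The Dirichlet problem gives
$\int\psi_{S,i}e_j=2\int F_{S,i}\cdot H_SF_{S,j}$. Since different levels are
orthogonal, $\E\int\varphi h=2\sum_k\mathcal E_k$. Summing \eqref{eq:step}, we
find
\[
\E\int\big(\varphi h-\tilde\beta^*(\nabla\varphi)\big)
=-\tilde u^*(t_0,0)+\epsilon t_0 .
\]
Finally $-\tilde u^*(t_0,0)=\min_v\tilde u(t_0,v)=\tilde u(t_0,0)$, because
$\tilde u$ is convex and even. Since $t_0\to\tau$, the lemma follows, with the
fixed factor $\tau$ absorbed into $C_{\tilde\beta}$.
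\end{proof}

\subsection*{Estimate of $\E\cW^2$ from above}
We move $\nu'_n$ by the periodic plans of Lemma \ref{lem:beta}, and show that
the result is close to $\nu_n$.

Fix $R\ge1$. Let $\bar J=\Pi_nJ$ where $|\Pi_nJ|\le R$, and $\bar J=0$
elsewhere. By Jensen's inequality and \eqref{eq:Z},
\begin{equation}\label{eq:trunc}
\int\beta(\bar J)\le\int\beta(J),\qquad
\E\|J-\bar J\|_2^2\le C_{M,\tilde\beta,\tau}R^{-2}+o(1).
\end{equation}
For $S\in\cQ_n$, let $v$ be the value of $\bar J$ on $S$, and let $(x,V)$ be an
optimal pair for $\beta(v)$, with $|V|\le R+\sqrt2$. Repeated periodically and
scaled by $1/m$, this pair transports $\rho_0(mx)\de x$ onto itself in the
whole plane.

Let $S^\circ$ be the union of the periodicity cells in $S$ at distance at least
$(R+4)/m$ from $\partial S$. Apply the transport only to the mass in
$S^\circ$, and let $\omega_S$ be the final measure minus the initial one. The
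cost is at most $m^{-2}|S|\beta(v)$. Both measures are bounded by $\mu$, so
$|\omega_S|\le b$. Both coincide with $\mu$ in $S$ away from $\partial S$.
Hence $\omega_S$ is carried by cells contained in a layer $\Sigma_S\subset S$
of width $C_R/m$ along $\partial S$. We claim that, for $\psi\in H^1(Q)$,
\begin{equation}\label{eq:layer}
\Big|m\int\psi\de\omega_S-\int_Sv\cdot\nabla\psi\Big|
\le C_R\int_{\Sigma_S}|\nabla\psi| .
\end{equation}

Let $\bar\psi$ be obtained by averaging $\psi$ on each cell. By the Poincar\'e
inequality on the cells, replacing $\psi$ by $\bar\psi$ in the first integral
produces an error of the required size. Let $K\in\Z^2$ be the integer part of
$x+V$, so that $|K|\le R+3$. Since $x$ and the fractional part of $x+V$ have
the same law, the mean of $K$ is $v$. Each cell has mass $m^{-2}$, equal to its
area. Writing $\E_K$ for the mean over $K$, we thus have
\[
m\int\bar\psi\de\omega_S
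=m\,\E_K\int_{S^\circ}\big(\psi(\cdot+K/m)-\psi\big)
=\E_K\int_0^1\!\!\int_{S^\circ+tK/m}K\cdot\nabla\psi\,\de x\de t .
\]
The set $S^\circ+tK/m$ is contained in $S$, and it contains
$S\setminus\Sigma_S$ if $C_R$ is large enough. This proves \eqref{eq:layer}.

On $\Omega_N$ consider the probability measure
\[
\nu''=\nu'_n+\sum_{S\in\cQ_n}\frac{\nu'(S)}{\mu(S)}\,\omega_S .
\]
By construction, $m^2W_2^2(\nu'_n,\nu'')\le(1+\delta)\int\beta(\bar J)$. The
layers have total area at most $C_R/(m\ell_n)=o(1)$. So \eqref{eq:layer} gives
\[
\Big|m\int\psi\de(\nu''-\nu'_n)-\int\bar J\cdot\nabla\psi\Big|
\le o(1)\|\nabla\psi\|_2 ,
\]
with a deterministic $o(1)$. Since $J$ is a flux of $h$, it follows that
\[
m\|\nu_n-\nu''\|_{-1}\le\|mf_n-h\|_{-1}+\|J-\bar J\|_2+o(1).
\]
As $\nu_n\ge a/2$, the second inequality in \eqref{eq:BB} gives
$W_2(\nu_n,\nu'')\le C\|\nu_n-\nu''\|_{-1}$. We use the triangle inequality,
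\eqref{eq:fh} and \eqref{eq:trunc}, and let $N\to\infty$ and then
$R\to\infty$. The result is
\begin{equation}\label{eq:critup}
\limsup_{N\to\infty}m^2\E\cW^2\le\limsup_{N\to\infty}\E\int\beta(J).
\end{equation}

\subsection*{Estimate of $\E\cW^2$ from below}
We work on $\Omega_N$. Take $\varphi$ from Lemma \ref{lem:flow}, and take
$\gamma$, $\chi$ and $P=\Pi_n\nabla\varphi$ as in Lemma \ref{lem:freeze}, with
$j=n$. Completing the square,
\begin{multline}\label{eq:square}
m^2\cW^2=m\int P(x)\cdot(x-x')\de\gamma\\
+\int\Big|m(x-x')-\frac{P(x)}2\Big|^2\de\gamma-\frac14\int|P|^2\de\nu_n .
\end{multline}
We have $m^2\E\cW^2=O(1)$ and $m\ell_n\to\infty$, so
$\E[\chi1_{\Omega_N}]\to0$. By Lemma \ref{lem:freeze}, \eqref{eq:Z} and
\eqref{eq:fh}, the first term on the right is $\int\varphi h$, up to an error
whose expected absolute value is $o(1)$. By \eqref{eq:unif}, the last integral
is $(1+o(1))\int|P|^2$.

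For the middle term, let $w$ be the value of $P/2$ on $S\in\cQ_n$. The squared
distance on the torus is at most $1/2$. So Kantorovich duality provides
periodic functions $\zeta,\zeta'$, bounded by $1$ in absolute value, with
\[
\zeta(z)+\zeta'(z')\le|z-z'-w|^2\quad\text{for all }z,z'\in\R^2,\qquad
\int_Q(\zeta+\zeta')\rho_0=D(w).
\]
We put $z=mx$, $z'=mx'$, and integrate over $S\times S$ with respect to
$\gamma$. Replacing the two marginals of $\gamma|_{S\times S}$ by $\mu|_S$
produces errors whose sum over $S$ is at most $2(\chi+\delta)$. Moreover
\[
\int_S(\zeta+\zeta')(mx)\de\mu=|S|\big(D(w)+O(1/m\ell_n)\big).
\]
So the middle term is at least $\int D(P/2)-2\chi-o(1)$.

By \eqref{eq:dual} and Jensen's inequality,
\[
\int\big(D(P/2)-|P|^2/4\big)=-\int\beta^*(P)\ge-\int\beta^*(\nabla\varphi).
\]
Taking expectations in \eqref{eq:square}, we obtain
\begin{equation}\label{eq:critlow}
m^2\E\cW^2\ge\E\int\big(\varphi h-\beta^*(\nabla\varphi)\big)-o(1).
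\end{equation}

\begin{proof}[Proof of Theorem \ref{th:per}, part (2)]
By \eqref{eq:up}, $\tau_Nc_N(\rho^N)=m^2\E\cW^2+o(1)$. Combining
\eqref{eq:critup} and \eqref{eq:critlow} with Lemma \ref{lem:flow} and
\eqref{eq:contr}, we find
\[
\limsup_{N\to\infty}\big|\tau_Nc_N(\rho^N)-u(\tau,0)\big|
\le2\|\beta-\tilde\beta\|_\infty+\frac{C_{\tilde\beta}}{\sqrt{\log M}} .
\]
The left side depends neither on $M$ nor on $\tilde\beta$. We let
$M\to\infty$, and then let $\tilde\beta$ tend uniformly to $\beta$.
\end{proof}

\end{document}
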